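# Asymmetry Hides: The PIR Capacity of a Linear Storage Code Is Hard to Approximate Under Syndrome Decoding Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval (PIR) from noncolluding nodes that store at least $k$ files with a binary $[n,k]$ linear code of minimum distance at least two. Lin, Kumar, Rosnes, and Graell i Amat gave a general asymmetric protocol, Protocol A, and showed that protocols tailored to the code can beat it. We ask how much of this gain a polynomial-time algorithm can find. Protocol A is always within a factor $2\sqrt k$ of the PIR capacity. If decisional syndrome decoding of random rate-$1/3$ codes of length $N$ with about $N^\delta$ errors is hard for some $\delta<1/2$, then no polynomial-time algorithm approximates the capacity within a factor $o(k^{1/2-\delta})$, or distinguishes capacity at least $1-\epsilon$ from capacity at most $\epsilon$. Under a second decoding assumption, no factor $o(\sqrt k)$ is attainable, so the worst-case guarantee of Protocol A is optimal up to a constant among polynomial-time designs. The same bounds apply to algorithms that only decide how much to download from each node. They cover nonlinear protocols with any number of stripes. They also extend to minimum distance of order $k^\gamma$, $0<\gamma<1$, where $\sqrt{k^{1-\gamma}/\log k}$ takes the place of $\sqrt k$.

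## I. Introduction

Private information retrieval (PIR), introduced by Chor *et al.* [1], lets a user obtain one of $f$ files from a set of storage nodes while no single node learns which file was requested. In a coded distributed storage system (DSS), every file is spread over $n$ nodes by an $[n,k]$ linear code. The PIR rate of a protocol is the file size divided by the download, and the supremum of the achievable rates is the PIR capacity of the code.

Sun and Jafar found the capacity of replicated storage [2], and Banawan and Ulukus found it for maximum distance separable (MDS) codes [3]. Kumar *et al.* achieved the same rate with a class of non-MDS codes [4], and Lin *et al.* proved the matching converse [5]. For codes outside this class, it was shown in [5] that downloading different amounts from different nodes improves on the protocols of [4]. Protocol A of [5] applies to general codes, and Protocol B to certain direct sums. Protocol C is tailored to the code and requires a search for suitable punctured subcodes. This leaves two questions: how much can tailoring gain over Protocol A, and can that gain be found efficiently?

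Finding a parity check of approximately least weight through a given coordinate is NP-hard [6]. This fact alone says little about capacity. Subpacketized or nonlinear responses can recover a code symbol far more cheaply than any single parity check can [7], [8], so a hardness proof must rule out such protocols as well. The same difficulty arises in network and index coding. There, the inapproximability results of [9] restrict the blocklength, and the undecidability result of [10] concerns an exact threshold.

In this paper, we answer both questions for binary codes and $f\ge k$ files, the second under assumptions on the hardness of syndrome decoding. A short converse shows that tailoring gains at most a factor $2\sqrt k$. Our main result is a pair of code ensembles. In one, a protocol in the style of Protocol C has rate close to $1$, a gain of order $\sqrt k$. In the other, no protocol gains much over Protocol A. Under the decoding assumptions, no efficient algorithm can tell the ensembles apart. Even when it is told that the code is a good one, it cannot find how a good protocol divides the download among the nodes. The construction also gives the threshold for larger minimum distances. We know of no earlier inapproximability result for the PIR capacity.

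Two ingredients come from earlier work. Hiding low-weight words in a random code and in its dual is an idea of Alekhnovich [11], who used average-case decoding assumptions for encryption and for the inapproximability of the nearest codeword problem. Our converse combines steps from [3], [5] into an inequality that resembles the cut-set bound for node repair [12].

## II. Preliminaries and System Model

### A. Notation and Definitions

All codes are binary and linear, and logarithms are to base $2$. Let $\mathbb N_n=\{1,\dots,n\}$. We write $\mathbf 1_{\mathcal S}$ for the indicator vector of a set $\mathcal S$, $\mathbf B_j$ for column $j$ of a matrix $\mathbf B$, and $d(\mathcal S)=\sum_{l\in\mathcal S}d_l$. The support of a code $\mathcal D$ is $\chi(\mathcal D)$. An information set of $\mathcal D$ is a set of $\dim\mathcal D$ coordinates that determines the codeword.

If an $[n',k']$ code has minimum distance at least $2\tau+2$, then puncturing once and applying the Hamming bound gives
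$$n'-k'\ge 1+\tau\log\frac{n'-1}{\tau},\tag{1}$$
where the last term is $0$ for $\tau=0$. We also define
$$\Gamma(k,\tau)=\sqrt{\frac{k}{1+\tau\log k}}.$$

### B. System and Privacy Model

We use the model of [5]. There are $f$ independent uniform files, each consisting of $\beta$ stripes of $k$ bits. Every stripe is encoded by an $[n,k]$ code $\mathcal C$, and node $l$ stores coordinate $l$ of all $\beta f$ codewords.

To retrieve file $m$, the user draws queries $Q_1^{(m)},\dots,Q_n^{(m)}$ independently of the files. Node $l$ returns $A_l^{(m)}$, an arbitrary function of its query and its content. *Privacy* means that the distribution of $Q_l^{(m)}$ does not depend on $m$, for each $l$. *Recovery* means that the queries and responses determine file $m$.

### C. PIR Rate and Capacity

**Definition 1.** A protocol has *download profile* $\mathbf d=(d_1,\dots,d_n)$ if $\mathsf H(A_l^{(m)}\mid Q_l^{(m)})\le\beta d_l$ for all $l$. The rate of the profile is $k/d(\mathbb N_n)$. A vector $\mathbf d$ is *feasible* for $\mathcal C$ if it is a profile of some protocol, for some $\beta$ and some $f\ge k$.

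The capacity $\mathsf C_f(\mathcal C)$ is the supremum of the rates for $f$ files, over all protocols and all $\beta$. It is nonincreasing in $f$, with limit $\mathsf C_\infty(\mathcal C)$. Measuring the download by entropy only strengthens a converse, and the protocols we construct download fixed numbers of bits. Our results therefore also hold if downloaded bits are counted.

### D. Protocol A

Suppose that $\mathcal C$ has $\nu$ information sets, with repetitions allowed, that cover each coordinate at most $\kappa<\nu$ times. Then the file-independent Protocol A achieves rate $1-\kappa/\nu$ for every $f$ [5, Sec. IV-B]. Its download from a node is proportional to the number of these sets that contain the node. Let $\mathsf R_{\mathsf A}(\mathcal C)$ be the largest such rate.

An information set of $\mathcal C$ meets the support of a subcode $\mathcal D\ne\{\mathbf 0\}$ in at least $\dim\mathcal D$ coordinates. Hence
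$$\mathsf R_{\mathsf A}(\mathcal C)\le 1-\frac{\dim\mathcal D}{|\chi(\mathcal D)|}.\tag{2}$$

### E. Decoding Assumptions

Let $\lambda\to\infty$ be a size parameter. Two distributions are *indistinguishable* if, for every family of polynomial-size circuits, the acceptance probabilities differ by $\lambda^{-\omega(1)}$.

**Definition 2.** Let $\mathbf H$ be a uniform $r\times N$ binary matrix, $\mathcal E$ a uniform $w$-subset of $\mathbb N_N$, and $\mathbf h$ a uniform vector of length $r$, all independent. We say that $\mathrm{SD}(N,r,w)$ is *hard* if $(\mathbf H,\mathbf H\mathbf 1_{\mathcal E})$ and $(\mathbf H,\mathbf h)$ are indistinguishable.

This is the decisional syndrome decoding problem [13]. We use two alternative assumptions.

**Assumption 1** (with exponent $0<\delta<1/2$). $\mathrm{SD}(3\lambda,2\lambda,\lceil\lambda^\delta\rceil)$ is hard.

**Assumption 2.** $\mathrm{SD}(\lambda^3,\lambda^2,w)$ is hard for every integer sequence $w\to\infty$ with $w\le\log\lambda$, and $\mathrm{SD}(2\lambda^3,\,2\lambda^3+1-\lambda^2,\,\lfloor\lambda^{3/2}\rfloor)$ is hard.

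Assumption 1 and the second half of Assumption 2 are fixed-weight forms of low-noise learning parity with noise. The first half of Assumption 2 is a planted $w$-XOR assumption, in a less studied parameter range. For the three problems, Prange's information set decoder [14] needs roughly $(3/2)^{\lambda^\delta}$, $\lambda^w$, and $e^{\sqrt\lambda/2}$ trials, respectively.

## III. PIR Capacity Versus the Rate of Protocol A

The results of this section are unconditional. We start with a converse that applies to every subcode.

**Lemma 1.** Let $\mathcal D$ be a subcode of $\mathcal C$, and let $\mathcal I$ be an information set of $\mathcal D$. Every download profile for $f$ files satisfies
$$\dim\mathcal D\le d\bigl(\chi(\mathcal D)\setminus\mathcal I\bigr)+\frac{d(\mathcal I)}{f}.$$

*Proof:* See Appendix A. ∎

**Theorem 1.** Let $\mathcal C$ be an $[n,k]$ code of minimum distance at least $2\tau+2$, where $0\le\tau<k$ is an integer. The rate $\mathsf R_{\mathsf A}(\mathcal C)$, and information sets that attain it, can be computed in polynomial time. For $f\ge k$, the ratio $\alpha=\mathsf C_f(\mathcal C)/\mathsf R_{\mathsf A}(\mathcal C)$ satisfies
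$$\alpha^2(1+\tau\log\alpha)\le4k.\tag{3}$$
In particular, $\alpha\le2\sqrt k$. If $\tau\le k^\gamma$ for a fixed $\gamma<1$, then $\alpha=O(\Gamma(k,\tau))$.

*Proof:* See Appendix B. ∎

## IV. Asymmetry Hides: Codes Whose Good Protocols Are Hard to Find

We first show by example that the choice of one parity check can decide whether a protocol reaches capacity. We then amplify this effect and hide the check.

### A. The Choice of Parity Check Matters

**Example 1.** The nine nodes of the $[9,5]$ code in [5, Ex. 3] store
$$x_1,\ \ x_2,\ \ x_3,\ \ x_4,\ \ x_5,\ \ x_4+x_5,\ \ x_3+x_5,\ \ x_3+x_4+x_5,\ \ x_1+x_2+x_4+x_5 .$$
Protocol C queries all nine nodes once. It then queries the support $\{1,2,4,5,9\}$ of a parity check to obtain $x_2$, for a rate of $5/14$. Using the lighter check $\{1,2,6,9\}$ instead gives $5/13$.

The latter rate is optimal as $f\to\infty$. Let $D=d(\mathbb N_9)$ and $d'=d(\{3,4,5,7,8\})$. Lemma 1, applied to the two-dimensional subcode supported on $\{1,2,9\}$, gives $d_1,d_2,d_9\ge2-D/f$. Next, $\{1,2,9,i,j\}$ and $\{1,2,6,i,j\}$ are information sets of the whole code for $(i,j)=(3,4),(4,8),(8,5),(5,7),(7,3)$. Averaging Lemma 1 over these pairs shows that $d_6+\frac35d'$ and $d_9+\frac35d'$ are both at least $5-D/f$. Hence
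$$D=d_1+d_2+\tfrac13d_9+\bigl(d_6+\tfrac35d'\bigr)+\tfrac23\bigl(d_9+\tfrac35d'\bigr)\ge13-\frac{4D}{f},$$
and $\mathsf C_\infty=5/13$.

### B. Two Ensembles of Storage Codes

Call positive integers $M,N,r,w,v$ that depend on $\lambda$ *admissible* if they are polynomially bounded, $w\to\infty$, and, for large $\lambda$,
$$w\le M\le\tfrac23N,\qquad \lambda\le r\le\tfrac12N,\qquad v\le\sqrt N,\qquad 6vw\le N.$$
Fix a constant $\epsilon\in(0,1)$ and a polynomially bounded integer $\tau=\tau(\lambda)\ge0$. Put
$$t=\Bigl\lceil\frac N{3w}\Bigr\rceil,\qquad a=1+\Bigl\lceil\frac2\epsilon\Bigr\rceil,\qquad\eta=\frac\epsilon{32}.$$
For $\sigma\in\{0,1\}$ and large $\lambda$, the ensemble $\mathscr C_\sigma$ is sampled as follows.

*Step 1 (fixed codes).* Let $u$ be the largest number of the form $2^\ell-1$ that is at most $\eta\sqrt N(1+\tau\log N)$. Let $\mathcal O$ be the even-weight subcode of the narrow-sense BCH code of length $u$ and designed distance $2\tau+1$. For $\tau=0$, this is the single parity-check code. The code $\mathcal O$ is cyclic, has minimum distance at least $2\tau+2$, and has redundancy $b\le1+\tau\ell$ [15]. Let $\mathbf P$ be a $b\times u$ parity-check matrix of $\mathcal O$. Shorten $\mathcal O$ to a $[2b,b]$ code, and let $\varphi$ be a systematic encoder for the shortened code.

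*Step 2 (hidden structure).*

1. Draw a uniform nonzero $\mathbf h\in\mathbb F_2^r$ and a uniform sequence of pairwise disjoint $w$-subsets $\mathcal E_1,\dots,\mathcal E_t$ of $\mathbb N_N$. Draw an $r\times N$ matrix $\mathbf H$ uniformly subject to $\mathbf H\mathbf 1_{\mathcal E_i}=\mathbf h$ for all $i$.
2. Let the rows of $(\mathbf F\mid\mathbf g)$ be a uniformly random ordered basis of the kernel of $(\mathbf H\mid\mathbf h)$, where $\mathbf g$ is the last column. Let $K$ be the number of rows.
3. Draw a uniform $v$-subset $\mathcal S$ of $\mathbb N_N$. Insert the *key column* $\sigma\mathbf g+\mathbf F\mathbf 1_{\mathcal S}$ into $\mathbf F$ at a uniform position $j^*\in\mathbb N_{N+1}$. Call the resulting matrix $\mathbf B$.

From now on, $\mathcal S$ and $\mathcal E_i$ denote the corresponding sets of columns of $\mathbf B$.

*Step 3 (storage code).* A stripe is a pair $(\mathbf Z,\mathbf y)\in\mathbb F_2^{b\times K}\times\mathbb F_2^u$ that satisfies
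$$\mathbf P\mathbf y=\mathbf Z\mathbf g.\tag{4}$$
The bits of $\mathbf y$ are stored on a set $\mathcal Y$ of $u$ nodes. For each $j\in\mathbb N_{N+1}$, a group $\mathcal G_j$ of $2ab$ nodes stores $a$ copies of $\varphi(\mathbf Z\mathbf B_j)$, one bit per node. The output is a generator matrix of this code, computed from $(\mathbf B,\mathbf g)$ by Gaussian elimination.

The nodes of $\mathcal Y$ have little redundancy, so they must be queried many times. By (4), each time the user needs the interference term $\mathbf Z\mathbf g$. For $\sigma=1$, the $v+1$ groups indexed by $\mathcal S\cup\{j^*\}$ supply it. Without such a key group, the disjoint sets $\mathcal E_i$ force a cost equivalent to about $t$ groups.

**Theorem 2.** For admissible parameters and all large $\lambda$, the following hold.

1. Every code in $\mathscr C_0$ or $\mathscr C_1$ has minimum distance at least $2\tau+2$, code rate at least $1/(8a+2)$, and $\mathsf R_{\mathsf A}=b/u$. Both $u/b$ and $\Gamma(k,\tau)$ are $\Theta(\sqrt N)$.
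2. Every code in $\mathscr C_1$ has a file-independent linear protocol of rate at least $1-\epsilon$.
3. Every code in $\mathscr C_0$ has $\mathsf C_f\le12w\,\mathsf R_{\mathsf A}$ for all $f\ge k$.

If $\mathrm{SD}(M,r,w)$ and $\mathrm{SD}(N,N+1-r,v)$ are hard, the following also hold.

4. Generator matrices drawn from $\mathscr C_0$ and $\mathscr C_1$ are indistinguishable.
5. Given a generator matrix drawn from $\mathscr C_1$, any family of polynomial-size circuits outputs a feasible profile of rate at least $12w\,\mathsf R_{\mathsf A}$ with probability at most $1/w+\lambda^{-\omega(1)}$.

*Proof:* See Appendix C. ∎

In part 5, the circuit does not have to describe a protocol, and the protocol that realizes its profile may be arbitrarily complex. The difficulty arises for someone who has only the generator matrix. Whoever sampled the code knows $\mathcal S$ and $j^*$ and can write down the protocol of part 2.

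### C. The Approximation Threshold

Let $\tau(k)$ be either a nonnegative integer constant or $\lfloor k^\gamma\rfloor$ with $0<\gamma<1$, and write $\Gamma=\Gamma(k,\tau(k))$. Fix any number of files $f=f(k)\ge k$, possibly infinite.

Consider randomized algorithms whose input is a generator matrix of a code with minimum distance at least $2\tau(k)+2$. Such an algorithm *estimates* within a factor $\alpha(k)$ if, on every input, it outputs a number in $[\mathsf C_f/\alpha,\mathsf C_f]$ with probability at least $2/3$. It *designs* within a factor $\alpha(k)$ if it instead outputs a feasible profile of rate at least $\mathsf C_f/\alpha$.

**Theorem 3.** For this class of codes:

1. Protocol A estimates and designs within a factor $O(\Gamma)$ in polynomial time.
2. Under Assumption 1, no polynomial-time algorithm estimates or designs within a factor $o(\Gamma^{1-2\delta})$. Moreover, for every fixed $0<\epsilon<1/2$, no polynomial-time algorithm distinguishes $\mathsf C_f\ge1-\epsilon$ from $\mathsf C_f\le\epsilon$.
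3. Under Assumption 2, no polynomial-time algorithm estimates or designs within a factor $o(\Gamma)$.

The lower bounds already hold for codes whose code rate is bounded away from zero.

*Proof:* See Appendix D. ∎

Thus, under Assumption 2, the best polynomial-time factor is of order $\sqrt k$ for minimum distance at least two. It is of order $\sqrt{k/\log k}$ for minimum distance at least four, and $\sqrt{k^{1-\gamma}/\log k}$ for minimum distance at least $2\lfloor k^\gamma\rfloor+2$. If Assumption 1 holds for every $\delta>0$, it gives the same exponents of $k$.

## V. Numerical Results

Table I evaluates the finite bounds (7) and (9) of Appendix C for $\tau=0$, $w=v=100$, $a=11$, and the listed values of $u$, using only $N/2\le K\le N+1$. Protocol A has the same rate on both ensembles, although their capacities are far apart. The lengths greatly exceed those of deployed systems, so our results do not rule out a search over small codes such as those in [5].

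**Table I.** Rate of Protocol A and bounds on the capacity for $f\ge k$.

| $N$ | $u$ | $\mathsf R_{\mathsf A}$ | $\mathsf C_f$ on $\mathscr C_0$ | $\mathsf C_f$ on $\mathscr C_1$ |
|---|---|---|---|---|
| $3\cdot10^8$ | $2^{12}-1$ | $2.4\cdot10^{-4}$ | $\le0.074$ | $\ge0.82$ |
| $3\cdot10^{10}$ | $2^{15}-1$ | $3.1\cdot10^{-5}$ | $\le0.0092$ | $\ge0.85$ |
| $3\cdot10^{12}$ | $2^{18}-1$ | $3.8\cdot10^{-6}$ | $\le0.0012$ | $\ge0.87$ |

## VI. Conclusion

For binary codes and at least $k$ files, tailoring a PIR protocol to the storage code can improve on Protocol A by a factor of order $\sqrt k$, and by no more. Under Assumption 2, no polynomial-time method improves the worst-case guarantee of Protocol A by more than a constant. Under Assumption 1, none improves it by more than a factor of order $k^\delta$.

We have not proved NP-hardness. The capacity bounds for both ensembles have short certificates, so a many-one NP-hardness proof with instances of this kind would imply $\mathsf{NP}=\mathsf{coNP}$. Whether a worst-case assumption gives the same threshold remains open.

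## Appendix A: Proof of Lemma 1

Write $\mathcal C=\mathcal D\oplus\mathcal D'$ and split every stored codeword accordingly. Let $V$ collect the $\mathcal D'$-components of all files. Let $U_l^{(m)}$ collect coordinate $l$ of the $\mathcal D$-components of the $\beta$ stripes of file $m$. Since $\mathcal I$ is an information set of $\mathcal D$, the variables $U_l^{(m)}$, for $l\in\mathcal I$ and $m\in\mathbb N_f$, are uniform, mutually independent, and jointly independent of $V$.

Fix $m$ and let $Q=(Q_1^{(m)},\dots,Q_n^{(m)})$. Given $(Q,V)$, the responses outside $\chi(\mathcal D)$ are constant, and the pairs $(U_l^{(m)},A_l^{(m)})$, $l\in\mathcal I$, are mutually independent. By recovery,
$$
\begin{aligned}
\beta\dim\mathcal D&=\mathsf I\bigl(U_{\mathcal I}^{(m)};A_{\chi(\mathcal D)}^{(m)}\mid Q,V\bigr)\\
&\le\beta\,d\bigl(\chi(\mathcal D)\setminus\mathcal I\bigr)+\mathsf I\bigl(U_{\mathcal I}^{(m)};A_{\mathcal I}^{(m)}\mid Q,V\bigr)\\
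&=\beta\,d\bigl(\chi(\mathcal D)\setminus\mathcal I\bigr)+\sum_{l\in\mathcal I}\mathsf I\bigl(U_l^{(m)};A_l^{(m)}\mid Q_l^{(m)},V\bigr).
\end{aligned}\tag{5}
$$
The last step also uses that, given $Q$, the distribution of $(U_l^{(m)},A_l^{(m)},V)$ depends only on $Q_l^{(m)}$.

By privacy, we may replace $(Q_l^{(m)},A_l^{(m)})$ by $(Q_l^{(1)},A_l^{(1)})$ in each summand. The variables $U_l^{(1)},\dots,U_l^{(f)}$ are independent given $(Q_l^{(1)},V)$, so
$$\sum_{m=1}^f\mathsf I\bigl(U_l^{(m)};A_l^{(1)}\mid Q_l^{(1)},V\bigr)\le\mathsf H\bigl(A_l^{(1)}\mid Q_l^{(1)}\bigr)\le\beta d_l .$$
Averaging (5) over $m$ proves the lemma.

## Appendix B: Proof of Theorem 1

We use Edmonds' base packing theorem [16]. A matroid on a set $\mathcal W$ with rank function $\rho$ has $\nu$ disjoint bases if and only if
$$|\mathcal X|\ge\nu\bigl(\rho(\mathcal W)-\rho(\mathcal W\setminus\mathcal X)\bigr)\quad\text{for all }\mathcal X\subseteq\mathcal W .$$
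When such bases exist, they can be found in polynomial time.

Choose a nonzero subcode $\mathcal D$ that maximizes $\dim\mathcal D/|\chi(\mathcal D)|$. Write $k'=\dim\mathcal D$, $\mathcal T=\chi(\mathcal D)$, and $n'=|\mathcal T|$. Apply the theorem with $\nu=n'$ to $k'$ copies of each column of a generator matrix of $\mathcal C$. Given $\mathcal X$, let $\mathcal T'$ be the set of coordinates all of whose copies lie in $\mathcal X$. Deleting $\mathcal X$ lowers the rank by the dimension of the subcode supported in $\mathcal T'$. This dimension is at most $k'|\mathcal T'|/n'\le|\mathcal X|/n'$.

Hence $\mathcal C$ has $n'$ information sets that cover each coordinate at most $k'$ times. Together with (2), this gives
$$\mathsf R_{\mathsf A}=\frac1\mu,\qquad\text{where }\mu=\frac{n'}{n'-k'} .$$
Trying all pairs $\kappa<\nu\le n$ finds this rate and the information sets in polynomial time.

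Each of these $n'$ sets contains an information set of $\mathcal D$, and together they meet $\mathcal T$ at most $k'n'$ times. Thus each meets $\mathcal T$ exactly in an information set of $\mathcal D$, and each coordinate of $\mathcal T$ is covered exactly $k'$ times. Averaging Lemma 1 over these sets gives
$$k'\le d(\mathcal T)\,\frac{n'-k'+k'/f}{n'}\le\frac{2\,d(\mathcal T)}{\mu},$$
because $k'/f\le1\le n'-k'$. It follows that $\alpha\le2k/k'$. Also, $\alpha\le\mu$, since $\mathsf C_f\le1$.

If $\mu<2$, then (3) holds because $\tau<k$. Suppose that $\mu\ge2$. The Singleton bound gives $n'\ge\mu(2\tau+1)\ge\mu\tau+1$, so (1) yields $n'-k'\ge1+\tau\log\mu$. Therefore
$$k'=(\mu-1)(n'-k')\ge\frac\mu2(1+\tau\log\mu)\ge\frac\alpha2(1+\tau\log\alpha).$$
Combining this with $\alpha k'\le2k$ proves (3).

Finally, let $\tau\le k^\gamma$. If $\alpha\le k^{(1-\gamma)/4}$, then $\alpha=O(\Gamma(k,\tau))$ directly. Otherwise, $1+\tau\log\alpha\ge\frac{1-\gamma}4(1+\tau\log k)$, and the bound follows from (3).

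## Appendix C: Proof of Theorem 2

### A. Code Parameters

Let $L=1+\tau\log N$, so that $u=\Theta(\sqrt NL)$. Since $\tau$ is polynomially bounded, $\ell=O(\log N)$ and $b=O(L)$. If $\tau\ge1$, then $(u-1)/\tau\ge\sqrt N$ for large $\lambda$. Thus (1) gives $b\ge L/2$, which also holds for $\tau=0$. Consequently,
$$\Omega(\sqrt N)\le\frac ub\le2\eta\sqrt N .\tag{6}$$
In particular, $2b\le u\le bN$, so the shortening in Step 1 is possible. We also have $N/2\le N+1-r\le K\le N+1$.

Since $\mathbf h\ne\mathbf 0$, no nonzero vector in the kernel of $(\mathbf H\mid\mathbf h)$ vanishes on the first $N$ coordinates. Hence $\mathbf F$ and $\mathbf B$ have rank $K$. If $\mathbf Z\ne\mathbf 0$, some group therefore stores a nonzero word of the shortened code. If $\mathbf Z=\mathbf 0$, then $\mathbf y\in\mathcal O$. So the encoding is injective, and the minimum distance is at least $2\tau+2$. The dimension and length satisfy
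$$\tfrac12bN\le k=bK+u-b\le2bN,\qquad n=2ab(N+1)+u\le(4a+1)bN .$$
This gives the bound on the code rate. It also gives $k=\Theta(NL)$ and $\log k=\Theta(\log N)$, so $\Gamma(k,\tau)=\Theta(\sqrt N)$.

Applying (2) to the subcode $\mathbf Z=\mathbf 0$ gives $\mathsf R_{\mathsf A}\le b/u$. For the reverse inequality, let $\mathcal J$ index $K$ independent columns of $\mathbf B$. Let $\mathcal I_1,\dots,\mathcal I_u\subseteq\mathcal Y$ be the cyclic intervals of length $u-b$, which are information sets of the cyclic code $\mathcal O$. Extend $\mathcal I_i$ by the systematic nodes of one copy in each group $\mathcal G_j$, $j\in\mathcal J$. Use the first copy for odd $i$ and the second for even $i$.

The resulting $k$ nodes determine $\mathbf Z$, and then $\mathbf y$ by (4). These $u$ information sets cover each node at most $\max\{u-b,\lceil u/2\rceil\}=u-b$ times. Hence $\mathsf R_{\mathsf A}=b/u$, which proves part 1.

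### B. The Protocol for $\mathscr C_1$

Take $\beta=(a-1)b$. Each subquery is a vector in $\mathbb F_2^{\beta f}$, and the node returns its inner product with the stored bits. Let $\mathbf e_s$ be the unit vector that selects stripe $s$ of the requested file. Both phases cancel interference as in Protocol 2 of [4].

*Phase 1.* Each bit of $\mathbf Z\mathbf B_j$, $j\in\mathcal J$, is stored on $a$ nodes. Send a fresh uniform vector $\mathbf q$ to one of them. Send $\mathbf q+\mathbf e_s$, for $a-1$ different stripes $s$, to the others. Repeating this for all bits and stripes recovers $\mathbf Z$ in every requested stripe, at a cost of $bKa/(a-1)$ bits per stripe.

*Phase 2.* Process the stripes in batches of $b$, with $u-b$ rounds per batch. Assign the interval $\mathcal I_i$ to round $i$, and assign the last $b$ intervals to the $b$ stripes.

Each node $l\in\mathcal Y$ lies in exactly $u-b$ intervals. The number of rounds whose interval misses $l$ therefore equals the number of stripes whose interval contains $l$. For each $l$, fix a bijection between these rounds and these stripes.

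In round $i$, draw a fresh uniform $\mathbf q$. Send it to the nodes of $\mathcal I_i$, and to the $b$ systematic nodes of one copy in each group $\mathcal G_j$ with $j\in\mathcal S\cup\{j^*\}$. To each $l\in\mathcal Y\setminus\mathcal I_i$, send $\mathbf q+\mathbf e_s$, where $s$ is the stripe matched to round $i$ at node $l$.

Let $(\tilde{\mathbf Z},\tilde{\mathbf y})$ be the linear combination of all stripes of all files with coefficients $\mathbf q$. Since $\sigma=1$,
$$\mathbf P\tilde{\mathbf y}=\tilde{\mathbf Z}\mathbf g=\sum_{j\in\mathcal S\cup\{j^*\}}\tilde{\mathbf Z}\mathbf B_j .$$
The user thus knows the syndrome of $\tilde{\mathbf y}$ and its restriction to $\mathcal I_i$, which together determine $\tilde{\mathbf y}$. Subtracting $\tilde{\mathbf y}$ from the remaining responses reveals the requested bits. After all rounds, the user knows each requested $\mathbf y$ on an information set of $\mathcal O$. Its syndrome $\mathbf Z\mathbf g$ is known from Phase 1, so the stripe is recovered.

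No query depends on a response. Each node receives a fixed number of independent uniform vectors, so the protocol is private. Its rate $\mathsf R$ satisfies
$$\frac1{\mathsf R}\le\frac a{a-1}+\frac{(u-b)\bigl(u+b(v+1)\bigr)}{b^2K},\tag{7}$$
because $k\ge bK$. By (6), $v+1\le2\sqrt N$, and $K\ge N/2$, the last term is at most $8\eta(\eta+1)\le\epsilon/2$. Hence $1/\mathsf R\le1+\epsilon$, which proves part 2.

### C. Converse

For each $i\in\mathbb N_t$, the planted set $\mathcal E_i$ gives a vector in the kernel of $(\mathbf H\mid\mathbf h)$ whose last coordinate is $1$. Hence there is a row vector $\mathbf x_i$ with $\mathbf x_i\mathbf g=1$ such that, for $j\ne j^*$, we have $\mathbf x_i\mathbf B_j=1$ exactly when $j\in\mathcal E_i$. The pairs
$$(\mathbf Z,\mathbf y)=\bigl((\mathbf P\mathbf y)\mathbf x_i,\ \mathbf y\bigr),\qquad\mathbf y\in\mathbb F_2^u,$$
satisfy (4). They form a $u$-dimensional subcode with information set $\mathcal Y$, and this subcode vanishes on $\mathcal G_j$ whenever $\mathbf x_i\mathbf B_j=0$. Lemma 1 gives
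$$u\le\frac{d(\mathcal Y)}f+\sum_{j\in\mathcal E_i}d(\mathcal G_j)+d(\mathcal G_{j^*}),\tag{8}$$
and the last term may be omitted if $\mathbf x_i\mathbf B_{j^*}=0$.

Let $\sigma=0$. Then $\mathbf x_i\mathbf B_{j^*}=0$ whenever $\mathcal E_i\cap\mathcal S=\emptyset$, which holds for at least $t-v$ indices $i$. Sum (8) over $t-v$ such indices. The sets $\mathcal E_i$ are disjoint and $f\ge k\ge t$, so $(t-v)u\le d(\mathbb N_n)$. Therefore
$$\mathsf C_f\le\frac{k}{(t-v)u}.\tag{9}$$
Since $k\le2bN$ and $t-v\ge N/(6w)$, the right-hand side is at most $12wb/u$. This proves part 3.

### D. Indistinguishability

**Lemma 2.** Suppose that $\mathrm{SD}(M,r,w)$ and $\mathrm{SD}(N,N+1-r,v)$ are hard. For either value of $\sigma$, the triple $(\mathbf B,\mathbf g,j^*)$ is indistinguishable from a uniform element of $\mathbb F_2^{K_0\times(N+1)}\times\mathbb F_2^{K_0}\times\mathbb N_{N+1}$, where $K_0=N+1-r$.

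*Proof:* Polynomial-size circuits can perform all sampling steps up to an exponentially small error, which we ignore. Allowing $\mathbf h=\mathbf 0$ changes the distribution by at most $2^{-r}$ in total variation, so we take $\mathbf h$ to be uniform.

For $0\le i\le t$, let $\Pi_i$ be the distribution of $(\mathbf H,\mathbf h)$ when $i$ sets are planted instead of $t$. Call $w$ uniform columns conditioned to sum to $\mathbf h$ a *block*. Under $\Pi_i$ and given $\mathbf h$, the matrix $\mathbf H$ consists of $i$ independent blocks and $N-iw$ uniform columns, with all columns in uniformly random order.

Given an instance $(\mathbf H',\mathbf h)$ of $\mathrm{SD}(M,r,w)$, draw $i$ uniformly from $\{0,\dots,t-1\}$. Append $i$ blocks and $N-M-iw$ uniform columns to $\mathbf H'$, and permute the columns uniformly. This is possible because $(t-1)w<N/3\le N-M$.

If $\mathbf h$ is independent of $\mathbf H'$, the result has distribution $\Pi_i$. If $\mathbf h=\mathbf H'\mathbf 1_{\mathcal E}$, then $\mathbf h$ is uniform and independent of $\mathcal E$. Given both, $\mathbf H'$ consists of one block and $M-w$ uniform columns, so the result has distribution $\Pi_{i+1}$. A distinguisher for $\Pi_0$ and $\Pi_t$ therefore gives one for $\mathrm{SD}(M,r,w)$, with its advantage divided by $t$. Hence $\Pi_t$ is indistinguishable from the uniform distribution $\Pi_0$.

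The rest of Step 2 uses $(\mathbf H,\mathbf h)$ but not the planted sets, so we may assume that $(\mathbf H\mid\mathbf h)$ is uniform. This matrix has rank $r$ except with probability at most $2^{r-N-1}$. Conditioned on rank $r$, the matrix $(\mathbf F\mid\mathbf g)$ is a uniform full-rank $K_0\times(N+1)$ matrix. Such a matrix is within $2^{-r}$ in total variation of a uniform one. We may therefore take $\mathbf F$ and $\mathbf g$ to be independent and uniform.

Now $(\mathbf F,\mathbf F\mathbf 1_{\mathcal S})$ is an instance of $\mathrm{SD}(N,K_0,v)$, so $\mathbf F\mathbf 1_{\mathcal S}$ may be replaced by an independent uniform vector. The key column is then uniform and independent of $(\mathbf F,\mathbf g)$. Inserting it at a uniform position gives the claimed distribution. ∎

Step 3 is an efficient function of $(\mathbf B,\mathbf g)$, so Lemma 2 proves part 4.

For part 5, we build a test on triples $(\mathbf B,\mathbf g,j^*)$. The test performs Step 3 and runs the given circuit on the resulting matrix. It accepts if the output is a nonnegative vector $\mathbf d$ with
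$$d(\mathbb N_n)\le\frac{tu}2\qquad\text{and}\qquad d(\mathcal G_{j^*})\ge\frac u2 .$$

Suppose that the code comes from $\mathscr C_1$ and that $\mathbf d$ is feasible, with rate at least $12wb/u$. Then
$$d(\mathbb N_n)\le\frac{ku}{12wb}\le\frac{Nu}{6w}\le\frac{tu}2 .$$
Summing (8) over all $i\in\mathbb N_t$ and using $f\ge t$ gives $tu\le d(\mathbb N_n)+t\,d(\mathcal G_{j^*})$. Hence $d(\mathcal G_{j^*})\ge u/2$, and the test accepts.

On a uniform triple, $j^*$ is independent of $\mathbf d$. If $d(\mathbb N_n)\le tu/2$, at most $t$ groups satisfy $d(\mathcal G_j)\ge u/2$. The test therefore accepts with probability at most $t/(N+1)\le1/w$. Lemma 2 now proves part 5.

## Appendix D: Proof of Theorem 3

Part 1 follows from Theorem 1.

For the lower bounds, we first choose the parameter $\tau$ of the construction. If $\tau(k)$ is constant, use that constant. If $\tau(k)=\lfloor k^\gamma\rfloor$, use $\tau=\lceil c(N\log N)^{\gamma/(1-\gamma)}\rceil$ for a constant $c$. By Appendix C-A, $k=\Theta(\tau N\log N)$ for large $\lambda$, with implied constants that do not depend on $c$. A sufficiently large $c$ thus gives $k^\gamma\le\tau=O(k^\gamma)$. In both cases, the codes lie in the required class and $\Gamma=\Theta(\sqrt N)$.

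Suppose that the hardness hypotheses of Theorem 2 hold and that $\alpha(k)=o(\sqrt N/w)$ on the ensembles. For large $\lambda$,
$$\frac{1-\epsilon}{\alpha(k)}>\frac{12wb}u .$$
With probability at least $2/3$, an estimator then outputs more than $12wb/u$ on $\mathscr C_1$. With the same probability, it outputs at most this value on $\mathscr C_0$. This contradicts part 4 of Theorem 2. A designer contradicts part 5. It remains to choose admissible parameters.

Under Assumption 1, take
$$M=3\lambda,\quad r=2\lambda,\quad w=\lceil\lambda^\delta\rceil,\quad N=3(2\lambda-1),\quad v=\lceil(2\lambda-1)^\delta\rceil .$$
These parameters are admissible because $\delta<1/2$. Since $N+1-r=2(2\lambda-1)$, the two decoding problems are those of Assumption 1 at sizes $\lambda$ and $2\lambda-1$. Moreover, $\sqrt N/w=\Theta(\Gamma^{1-2\delta})$. Finally, $12wb/u\to0$, so the capacity on $\mathscr C_0$ is eventually below $\epsilon$, while on $\mathscr C_1$ it is at least $1-\epsilon$. This proves part 2.

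Under Assumption 2, take $M=\lambda^3$, $N=2\lambda^3$, $r=\lambda^2$, and $v=\lfloor\lambda^{3/2}\rfloor$. Given $\alpha=o(\Gamma)$, let $\theta$ be the maximum of $\alpha(k)/\sqrt N$ over $bN/2\le k\le2bN$. This quantity does not depend on $w$ and tends to zero. Choose $w=\lfloor\min\{\log\lambda,\theta^{-1/2}\}\rfloor$. The parameters are admissible, both decoding problems are hard, and $\alpha(k)=o(\sqrt N/w)$. This proves part 3.
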